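# At Which Thresholds Is It Hard to Look Disruptive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consolidation-disruption (CD) index of a paper depends on which other papers a database contains. Yang showed that it is NP-hard to decide whether three given papers can reach a threshold $d$, supplied in the input, when arbitrarily many other papers may be deleted. We ask which thresholds are responsible for this hardness. For each number $h$ of given papers, we find a finite set of critical thresholds. The problem is polynomial-time solvable once arbitrarily short intervals just below them are excluded, and with $h+3$ given papers it is NP-hard on each of these intervals. The numbers that are critical for some $h$ are exactly the algebraic numbers in $(0,1]$. For each fixed rational $d\in(0,1)$, the worst-case number of papers that must be kept is $h^{(1/2+o(1))h}$. This yields an XP algorithm with that exponent, and the constant $1/2$ is optimal under the Strongish Planted Clique Hypothesis. We also prove NP-hardness for three given papers in acyclic citation digraphs, which answers a question of Yang.

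> *To go too far is as bad as to fall short.*
> Confucius, *Analects*, Book XI

## 1. Introduction

The CD index of Funk and Owen-Smith [6] measures how far a paper displaces the work it builds on. A paper scores highly when later authors cite it and stop citing its references. The score therefore changes when the surrounding literature is reported selectively.

Yang [15] began the complexity-theoretic study of such manipulation. In the problem CD-Mani-Del$^\infty$, a scholar has a set $J$ of $h$ distinguished papers and may delete any number of other papers. The goal is to give every paper in $J$ an index of at least $d$.

This problem stands apart in Yang's study. With a deletion budget, or with additions in place of deletions, hardness holds for $h\le2$ at every fixed rational $d\in(0,1)$ [15, Theorems 14 and 19]. The hardness proof for CD-Mani-Del$^\infty$ with $h=3$, in contrast, uses thresholds $m/(m+1)$ that move toward $1$ as the instance grows [15, Theorem 20]. This suggests a question.

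*For a fixed number of distinguished papers, where on the scale of thresholds is manipulation hard?*

The answer is governed by the number of papers that the scholar has to keep. Let $w_h(d)$ be the worst case, over all Yes-instances with $|J|=h$ and threshold $d$, of the least number of papers outside $J$ that survive a successful manipulation. It is not evident that this number is finite, since a paper kept to help one member of $J$ may harm another. We prove the following.

1. For each $h$, the function $w_h$ is bounded except just below the points of a finite set $\mathcal C_h$ of *critical thresholds*. Away from these places the problem is polynomial-time solvable. Moreover, the positive optimal values of instances with $|J|=h$ form a well-ordered set whose accumulation points are exactly $\mathcal C_h$.

2. For each $c\in\mathcal C_h$ and $\varepsilon>0$, the problem is NP-hard with $|J|=h+3$ and $d\in(c-\varepsilon,c)$. The simplest case of our reduction gives NP-hardness for $|J|=3$ on acyclic digraphs. This settles Open Question 3 of [15].

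3. A number in $(0,1]$ is critical for some $h$ if and only if it is algebraic. For example, nine distinguished papers make the problem NP-hard in every neighborhood of $\sqrt2-1$. For any fixed number of them, it is polynomial-time solvable in some neighborhood of $1/\pi$.

4. While $w_h(1)=h$, we have $w_h(d)=h^{(1/2+o(1))h}$ for each fixed rational $d\in(0,1)$. At such a threshold, instances with $n$ papers can be solved in time $n^{h^{(1/2+o(1))h}}$. The constant $1/2$ cannot be lowered under the Strongish Planted Clique Hypothesis (SPCH). It cannot be lowered below $1/4$ under the randomized Exponential Time Hypothesis (ETH).

**Table 1.** The complexity of CD-Mani-Del$^\infty$. In the last three rows, $d$ is part of the input, while $h$, $c$ and $\varepsilon$ are fixed.

| Threshold | Known [15] | This paper |
|---|---|---|
| fixed rational $d<1$ | P for $h\le2$, acyclic | XP in $h$ (Thm. 5); matching lower bound under SPCH (Thm. 7) |
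| unrestricted | P for $h\le2$, acyclic; NP-hard for $h=3$, with cycles | NP-hard for $h=3$, acyclic (Thm. 2) |
| outside all $(c-\varepsilon,c)$, $c\in\mathcal C_h$ | | P (Thm. 1) |
| inside one $(c-\varepsilon,c)$, $c\in\mathcal C_h$ | | NP-hard with $h+3$ distinguished papers (Thm. 3) |

Sections 2–4 give related work, background and definitions. Sections 5–8 prove the four results in order, and Section 9 lists what remains open.

## 2. Related Works

The closest work is that of Yang [15]. Besides the results in Table 1, it shows that for $d=1$ the problem is W[1]-hard and in XP with respect to $h$. For $d<1$ it gives no polynomial-time algorithm when $h\ge3$. Earlier complexity studies treat author-level indices, which can be manipulated by merging or splitting articles [2, 3, 12]. Gebhart and Funk [8] study the CD index mathematically as a network measure, and Holst et al. [9] document its sensitivity to database artefacts.

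We borrow several ideas from other areas. The subsequence argument in Section 5 is the one behind Dickson's lemma [5]. The max-min ratio that appears there has the form of von Neumann's expansion factor [14]. The upper bound in Section 8 uses the standard cone argument for small solutions of integer programs [13, Chapter 17]. The lower bound uses the ill-conditioned matrices of Alon and Vũ [1], which extend a construction of Håstad, and follows the spirit of their application to indecomposable hypergraphs.

## 3. Preliminaries

We write $[m]=\{1,\dots,m\}$. Inequalities between vectors are coordinatewise.

### 3.1. Citation Digraphs and the CD Index

A *citation digraph* $D$ is a finite loopless digraph whose vertices are called papers. An arc $(u,v)$ means that $u$ cites $v$, and then $v$ is a *reference* of $u$. Directed cycles are allowed unless stated otherwise.

For distinct papers $u$ and $v$, we define the *role* of $u$ for $v$. If $v$ cites $u$, the role is $\mathsf O$. Otherwise it is

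- $\mathsf F$, if $u$ cites $v$ and they have no common reference;
- $\mathsf B$, if $u$ cites $v$ and they have a common reference;
- $\mathsf R$, if $u$ does not cite $v$ and they have a common reference;
- $\mathsf O$, in the remaining case.

Let $n_{\mathsf F},n_{\mathsf B},n_{\mathsf R}$ count the papers with these roles for $v$. The *CD index* of $v$ is
$$\frac{n_{\mathsf F}-n_{\mathsf B}}{n_{\mathsf F}+n_{\mathsf B}+n_{\mathsf R}},\tag{1}$$
provided that the denominator is positive. An undefined index meets no threshold.

We repeatedly use the following *stability* of (1). If two nonnegative triples with positive sums differ by at most $a$ in each entry, and one of them has sum $N$, then their quotients differ by at most $5a/N$.

### 3.2. Algebraic Tools

We need four known facts.

- **(T1)** A subset of $\mathbb R$ defined by a first-order formula in polynomial inequalities with integer coefficients is a finite union of points and intervals. These points and all finite endpoints are algebraic (Tarski–Seidenberg; see [4]).
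- **(T2)** If the graph of $\psi:(0,1)\to\mathbb R$ is defined by such a formula with real coefficients, then there is a positive integer $a$ with $\psi(\delta)<\delta^{-a}$ for all small $\delta$ [4, Section 2.6].
- **(T3)** For each real algebraic $c$ there is a positive integer $b$ such that $|c-p/q|\ge(2q)^{-b}$ for all fractions $p/q\ne c$ with $q\ge1$ (Liouville's inequality).
- **(T4)** The largest absolute value $\chi_g$ of an entry in the inverse of an invertible $g\times g$ zero-one matrix satisfies $\chi_g=g^{(1/2+o(1))g}$ [1].

### 3.3. Source Problem for Reductions

> **Biclique**
> **Given:** A bipartite graph $G$ with sides $X,Y$, and a positive integer $\kappa$.
> **Question:** Are there $\kappa$ vertices in $X$ and $\kappa$ vertices in $Y$ with all edges between them present?

Biclique is NP-hard [7, Problem GT24]. For computable $f$, it has no $f(\kappa)n^{o(\sqrt\kappa)}$-time algorithm under randomized ETH [10], and no $f(\kappa)n^{o(\kappa)}$-time algorithm under SPCH [11, Corollary 9]. The versions for general graphs transfer to ours through the bipartite double cover. SPCH asserts that, for some $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm distinguishes $G(n,1/2)$, with error at most $1/3$, from the same random graph with a planted clique of size $\lceil n^\delta\rceil$.

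An instance can be *padded* to any parameter $K\ge\kappa$ without changing the answer. To do so, add $K-\kappa$ vertices to each side and join them to the entire opposite side.

## 4. The Manipulation Problem

A *pair* $(D,J)$ consists of a citation digraph and a set $J\subseteq V(D)$ of distinguished papers. Its *size* is $|V(D)\setminus J|$. A *selection* is a set $S\subseteq V(D)\setminus J$ of papers to keep. For real $d\in(0,1]$, it is a *$d$-witness* if every paper of $J$ has index at least $d$ in $D[J\cup S]$. Yang's problem can be stated as follows.

> **CD-Mani-Del$^\infty$**
> **Given:** A pair $(D,J)$ and a rational number $d\in(0,1]$.
> **Question:** Does $(D,J)$ have a $d$-witness?

The *value* $\operatorname{val}(D,J)$ is the largest $d$ for which a witness exists, or $0$ if there is none. Let $\Sigma_h$ be the set of positive values of pairs with $|J|=h\ge1$. A positive value of such a pair of size $s$ is a fraction with denominator less than $h+s$.

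A pair is *tight at $d$* if $V(D)\setminus J$ is its only $d$-witness. Every inclusion-minimal $d$-witness $S$ gives a tight pair $(D[J\cup S],J)$. Hence $w_h(d)$ is the supremum of the sizes of pairs with $|J|=h$ that are tight at $d$. If $w_h(d)\le w$, enumerating selections solves the problem in time $n^{w+O(1)}$.

Adding a distinguished paper, together with one new paper that cites only it, preserves tightness and acyclicity. Thus $w_h(d)$ is nondecreasing in $h$, and $w_h(d)\ge h$.

**Definition 1.** A number $c\in[0,1]$ is *$h$-critical* if there are pairs $(D_i,J)$ with $|J|=h$, tight at thresholds $d_i\to c$, whose sizes tend to infinity. It is *acyclically $h$-critical* if all $D_i$ can be chosen acyclic. The set of $h$-critical numbers is $\mathcal C_h$.

For $d<1$ we write $\alpha=d/(1-d)$. For $x>0$ and $y\ge0$, the inequality $x/(x+y)\ge d$ is then equivalent to $x\ge\alpha y$.

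## 5. Manipulation Away from Critical Thresholds

We first describe a selection $S$ by finitely many counts. The *type* of a paper in $S$ is the list of its roles for the papers of $J$, computed in $D[J\cup S]$. It is an element of $\mathcal T=\{\mathsf F,\mathsf B,\mathsf R,\mathsf O\}^J$. The *profile* of $S$ is $(\beta,x)$, where $x_t$ counts the papers of $S$ of type $t$, and $\beta_{v,\mathsf X}$ counts the papers of $J\setminus\{v\}$ with role $\mathsf X$ for $v$ in $D[J\cup S]$.

For a nonnegative real vector $y$ indexed by $\mathcal T$, let $\varphi_v(\beta,y)$ be the quotient (1) with
$$n_{\mathsf X}=\beta_{v,\mathsf X}+\sum_{t:\,t_v=\mathsf X}y_t .$$
Thus $\varphi_v(\beta,x)$ is the index of $v$ in $D[J\cup S]$. Deletions can change the types of surviving papers, but only in a helpful direction.

**Lemma 1.** *Let $S$ have profile $(\beta,x)$, and let $S'\subseteq S$ contain $y_t$ papers of each type $t$, with types computed in $D[J\cup S]$. If $\varphi_v(\beta,y)>0$, then $v$ has index at least $\varphi_v(\beta,y)$ in $D[J\cup S']$.*

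*Proof.* Deletions preserve arcs between surviving papers and create no common references. So the only possible changes of role are from $\mathsf B$ to $\mathsf F$ and from $\mathsf R$ to $\mathsf O$. Neither decreases the positive numerator of (1), and neither increases its denominator. ∎

For $T\subseteq\mathcal T$, let $J(T)$ be the set of $v\in J$ with $t_v\ne\mathsf O$ for some $t\in T$. Vectors indexed by $T$ are extended by zeros. If $J(T)\neq\emptyset$, define
$$\lambda(T)=\sup_{y\in\mathbb R_{>0}^{T}}\ \min_{v\in J(T)}\varphi_v(0,y).$$
By (T1), $\lambda(T)$ is algebraic. The next lemma shows that every critical threshold has this form.

**Lemma 2.** *Let $(D_i,J)$ and $d_i\to c$ be as in Definition 1. After passing to a subsequence, the profile of $V(D_i)\setminus J$ is $(\beta,x^\circ+y_i)$, where $\beta$ and $x^\circ$ are fixed, $x^\circ$ vanishes on a fixed set $T$, and $y_i\in\mathbb Z_{>0}^T$ increases strictly in every coordinate. Moreover:*

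*(a) $d_i\le\operatorname{val}(D_i,J)<d_{i+1}<c$ for all $i$;*

*(b) $\varphi_v(\beta,x^\circ+y)\ge c$ for all $v\in J\setminus J(T)$ and $y\in\mathbb R_{\ge0}^T$;*

*(c) $J(T)\ne\emptyset$ and $c=\lambda(T)$.*

*Proof.* There are finitely many possibilities for $\beta$. Every sequence of nonnegative integers has a constant or strictly increasing subsequence. Applying this to each type gives the stated form.

By tightness, $\operatorname{val}(D_i,J)=\min_v\varphi_v(\beta,x^\circ+y_i)\ge d_i$. Suppose this value were at least $d_{i+1}$. By Lemma 1, keeping papers of $D_{i+1}$ with type counts $x^\circ+y_i$ would give a $d_{i+1}$-witness. This contradicts tightness and proves (a). In particular, $c>0$.

For $v\notin J(T)$, the quantity in (b) does not depend on $y$ and is at least every $d_i$. This proves (b). Since the values in (a) are below $c$, we also get $J(T)\ne\emptyset$.

For $v\in J(T)$, the denominator of $\varphi_v(0,y_i)$ tends to infinity. Stability gives $\varphi_v(0,y_i)\ge d_i-o(1)$, so $\lambda(T)\ge c$.

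Suppose $\lambda(T)>c$. By continuity and scaling, some $y\in\mathbb Z_{>0}^T$ has $\varphi_v(0,y)>c$ for all $v\in J(T)$. By stability and (b), a large integer $m$ satisfies $\varphi_v(\beta,x^\circ+my)\ge c$ for all $v\in J$. For large $i$ we have $my\le y_i$. Lemma 1 then gives $\operatorname{val}(D_i,J)\ge c$, contradicting (a). ∎

**Theorem 1.** *For every $h\ge1$ the following hold.*

1. *$\mathcal C_h$ is a finite set of algebraic numbers in $(0,1]$.*
2. *For each $\varepsilon>0$, the function $w_h$ is bounded on $\Omega=(0,1]\setminus\bigcup_{c\in\mathcal C_h}(c-\varepsilon,c)$. Hence CD-Mani-Del$^\infty$ with $|J|=h$ and $d\in\Omega$ is polynomial-time solvable.*
3. *$\Sigma_h$ is well-ordered, and its set of accumulation points is $\mathcal C_h$.*

*Proof.* Part 1 follows from Lemma 2, because there are finitely many sets $T$.

If part 2 failed, there would be pairs with sizes tending to infinity that are tight at thresholds $d_i\in\Omega$. A subsequence of the thresholds converges to some $c$, which is then critical. By Lemma 2(a), some $d_i$ lies in $(c-\varepsilon,c)$, a contradiction.

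For part 3, let distinct numbers $d_i\in\Sigma_h$ converge to $c$. A minimal $d_i$-witness in a pair of value $d_i$ yields a pair that is tight at $d_i$ and has value $d_i$. Pairs of bounded size have only finitely many values, so the sizes tend to infinity. Thus $c\in\mathcal C_h$.

By Lemma 2(a), the sequence $(d_i)$ has an increasing subsequence. Therefore $\Sigma_h$ contains no infinite decreasing sequence. Finally, Lemma 2(a) shows that every point of $\mathcal C_h$ is an accumulation point of $\Sigma_h$. ∎

The proof of part 3 also shows that every accumulation point of values of acyclic pairs with $|J|=h$ is acyclically $h$-critical.

## 6. Manipulation Near Critical Thresholds

Large witnesses defeat enumeration. We now show that they also cause NP-hardness. A tight pair supplies papers that cannot be deleted, and these force the scholar to keep a large biclique.

**Lemma 3.** *Let $(D,J)$ have size $s$ and be tight at $d<1$. Put $K=\lceil\alpha(s+1)\rceil$. From $(D,J)$ and a bipartite graph $G$, one can construct in polynomial time a pair $(D',J')$ that has a $d$-witness if and only if $(G,K)$ is a Yes-instance of Biclique. Here $|J'|=|J|+3$ and $|V(D')|=|V(D)|+|V(G)|+3$. If $D$ is acyclic, so is $D'$.*

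*Proof.* Let $X,Y$ be the sides of $G$, and let $S=V(D)\setminus J$.

**Citation digraph $D'$.** Add to $D$ the vertices of $G$ and three distinguished papers $v_X,v_Y,r$. Add the following citations.

- Every paper in $S\cup\{v_X,v_Y\}$ cites $r$.
- Every paper in $X$ cites $v_X$, and every paper in $Y$ cites $v_Y$.
- The paper $v_X$ cites all of $Y$.
- A paper $x\in X$ cites $y\in Y$ exactly when $x$ and $y$ are nonadjacent in $G$.

If $D$ has a topological ordering, appending $(X,v_X,Y,v_Y,r)$ gives one for $D'$.

No new paper cites a paper of $D$, and the papers of $J$ gain no references. So their indices depend only on the part of the selection inside $D$. By tightness, they all reach $d$ exactly when all of $S$ is kept. The index of $r$ is always $1$.

Consider a selection $S\cup X'\cup Y'$ with $X'\subseteq X$ and $Y'\subseteq Y$. Let $X''$ consist of the vertices of $X'$ adjacent in $G$ to all of $Y'$. The indices of $v_X$ and $v_Y$ are, respectively,
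$$\frac{|X''|-|X'\setminus X''|}{|X'|+s+1}\qquad\text{and}\qquad\frac{|Y'|}{|Y'|+s+1}.$$

$(\Rightarrow)$ If the selection is a witness, the second quotient gives $|Y'|\ge K$. The first is at most $|X''|/(|X''|+s+1)$, so $|X''|\ge K$. Thus $X''$ and $Y'$ contain the required biclique.

$(\Leftarrow)$ If $X'$ and $Y'$ form a biclique with $K$ vertices on each side, both quotients equal $K/(K+s+1)\ge d$. ∎

**Theorem 2.** *CD-Mani-Del$^\infty$, with $d$ in the input, is NP-hard even if $|J|=3$ and the citation digraph is acyclic.*

*Proof.* Given $(G,\kappa)$, apply Lemma 3 to the empty pair with $d=\kappa/(\kappa+1)$. Then $K=\kappa$. ∎

Unless P = NP, three is the least possible number here, by [15, Theorem 21]. For a general critical threshold, we must construct tight pairs efficiently and control their size.

**Theorem 3.** *Fix $h$, $c\in\mathcal C_h$ and $\varepsilon>0$. Then CD-Mani-Del$^\infty$ is NP-hard on instances with $|J|=h+3$ and $d\in(c-\varepsilon,c)$. If $c$ is acyclically $h$-critical, this holds on acyclic citation digraphs.*

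*Proof.* Take $D_i,\beta,x^\circ,T$ from Lemma 2, with all $D_i$ acyclic in the second case.

**A regular family of pairs.** Partition $V(D_i)$ into *parts* as follows. For each $t\in T$, the papers of type $t$ form one part, called a *class*. Every other paper forms a part by itself. The numbers and kinds of parts do not depend on $i$, so we label them consistently. Order each class linearly.

Fix $m\ge2$ and let $i$ be large. We can shrink each class to $m$ papers so that whether $u$ cites $u'$ depends only on their parts and, within a class, on their order. This follows by applying Ramsey's theorem within each class, its bipartite version between each two classes, and the pigeonhole principle between each singleton part and each class.

There are finitely many such citation patterns, so one of them occurs for infinitely many $m$. Let $E_m$ be the digraph with this pattern and classes of size $m$. It has $O(m)$ papers and can be constructed in time polynomial in $m$.

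Every $E_m$ is isomorphic to an induced subdigraph of some $D_i$, with parts preserved. Hence $\operatorname{val}(E_m,J)<c$, and $E_m$ is acyclic if the $D_i$ are. Two selections of $E_m$ that take equally many papers from every part give the same indices on $J$. So we can find the value of $(E_m,J)$, and a smallest witness attaining it, by examining $O(m^{|T|})$ selections.

**Claim 1.** *There is $\gamma>0$ with $c-\operatorname{val}(E_m,J)\le m^{-\gamma}$ for all large $m$.*

*Proof.* For $\delta\in(0,1)$, let
$$\psi(\delta)=\inf\bigl\{\|y\|_\infty:\ y\in[1,\infty)^T,\ \varphi_v(0,y)\ge c-\delta\text{ for all }v\in J(T)\bigr\}.$$
This is finite because $c=\lambda(T)$. By (T2), there is $a$ such that for small $\delta$ some feasible $y$ has $\|y\|_\infty<\delta^{-a}$.

Put $\delta=(m-1)^{-1/(a+1)}$ and $y'=\lceil y/\delta\rceil$. Every entry of $y'$ is at most $m$. For $v\in J(T)$, the counts defining $\varphi_v(\beta,x^\circ+y')$ and $\varphi_v(0,y/\delta)$ differ by $O(1)$, and the latter counts sum to at least $1/\delta$. Stability and Lemma 2(b) give $\varphi_v(\beta,x^\circ+y')\ge c-O(\delta)$ for all $v\in J$.

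Apply Lemma 1 in a digraph $D_i$ containing $E_m$, choosing the smaller selection inside $E_m$. This gives $\operatorname{val}(E_m,J)\ge c-O(\delta)$, so $\gamma=1/(a+2)$ works. ∎

**The reduction.** Let $(G,\kappa)$ be an instance of Biclique. Since $c$ is algebraic, (T3) provides an exponent $b$ for it. Let $m$ be a sufficiently large fixed power of $\kappa+1$, so that Claim 1 applies and
$$m^{-\gamma}<\min\bigl\{\varepsilon,\ c/2,\ (2h+4\kappa/c)^{-b}\bigr\}.$$
Compute $d=\operatorname{val}(E_m,J)$ and a smallest $d$-witness. This gives a pair of some size $s=O(m)$ that is tight at $d$. We have $d\in(c-\varepsilon,c)$ and $d>c/2$.

The denominator of $d$ is less than $h+s$. Consequently,
$$(2h+2s)^{-b}\le c-d<(2h+4\kappa/c)^{-b},$$
and so $s>2\kappa/c$. Thus $K=\lceil\alpha(s+1)\rceil\ge ds>\kappa$. Also $\alpha\le1/(1-d)\le h+s$, so $K=O(m^2)$. Pad $(G,\kappa)$ to parameter $K$ and apply Lemma 3. All steps take polynomial time. ∎

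## 7. Which Thresholds Are Critical?

We next prove that every algebraic threshold occurs. The construction encodes linear inequalities by citations, and it is used again in Section 8.

A *system* has finitely many variables and *rows*. A row $(P,Q)$ consists of disjoint sets of variables with $P\ne\emptyset$. Write $z(P)$ for the sum of an assignment $z$ over $P$. An *$\alpha$-solution* is a nonnegative real assignment such that every row satisfies
$$z(P)>0\qquad\text{and}\qquad z(P)\ge\alpha\,z(Q).$$
Every rational solution can be scaled to an integer one.

Given a nonnegative integer *capacity* for each variable, we define the *realization* of the system.

- For each row $(P_i,Q_i)$, create distinguished papers $v_i$ and $r_i$, and let $v_i$ cite $r_i$.
- For each variable $x$, create a set $Z_x$ of undistinguished papers whose size is the capacity of $x$.
- The papers of $Z_x$ cite $v_i$ if $x\in P_i$, and cite $r_i$ if $x\in Q_i$.

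**Lemma 4.** *The realization is acyclic. For $d\in(0,1)$, a selection $S$ is a $d$-witness if and only if the counts $|S\cap Z_x|$ form an $\alpha$-solution.*

*Proof.* List the sets $Z_x$ first, then the $v_i$, then the $r_i$. This is a topological ordering. Each $r_i$ has index $1$. If $z$ is the vector of counts, the index of $v_i$ is $z(P_i)/(z(P_i)+z(Q_i))$. ∎

We say that a set of rows, possibly using fresh variables, *expresses* a condition at $\alpha$ if two requirements hold. First, every $\alpha$-solution satisfies the condition. Second, if $\alpha$ is rational, every positive rational assignment satisfying the condition extends to a positive rational $\alpha$-solution. Several conditions can be expressed together by keeping their fresh variables disjoint.

**Lemma 5.** *Let $X,Y$ be nonempty sets of variables and $a,b$ positive integers. There are $a+b+1$ rows, independent of $\alpha$, that express $z(X)\ge(a/b)\alpha^3z(Y)$ at every $\alpha>0$.*

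*Proof.* Take fresh variables $x_1,\dots,x_b,y_1,\dots,y_a$ and the rows
$$(X,\{x_j\})\ \ (j\in[b]),\qquad(\{x_1,\dots,x_b\},\{y_1,\dots,y_a\}),\qquad(\{y_i\},Y)\ \ (i\in[a]).$$
They imply $b\,z(X)\ge\alpha\sum x_j\ge\alpha^2\sum y_i\ge a\alpha^3z(Y)$. For the extension, put $y_i=\alpha z(Y)$ and $x_j=(a/b)\alpha^2z(Y)$. ∎

**Lemma 6.** *For each algebraic $\theta>0$ there are square matrices $A,B$ with positive integer entries, and positive real vectors $x,y$, such that $Ax=\theta Bx$ and $y^\top A=\theta y^\top B$.*

*Proof.* Let $M\in\mathbb Q^{m\times m}$ be the companion matrix of the minimal polynomial of $\theta$. Since $\theta$ is a simple eigenvalue, it has real right and left eigenvectors $\xi,\eta$ with $\eta^\top\xi=1$.

There is a rational basis $\xi_1,\dots,\xi_m$, with all members arbitrarily close to $\xi$, in which $\xi$ has positive coordinates $x$. To obtain it, take the vertices of a small simplex centered at $\xi$ in the affine hyperplane through $\xi$ orthogonal to $\xi$, and perturb them to rational vectors. Choose a basis $\eta_1,\dots,\eta_m$ and positive coordinates $y$ for $\eta$ in the same way.

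Set $A_{ij}=\eta_i^\top M\xi_j$ and $B_{ij}=\eta_i^\top\xi_j$. These rational numbers are close to $\theta$ and $1$, respectively, so they are positive. The eigenvector equations give both identities. Finally, multiply $A$ and $B$ by a common denominator. ∎

**Theorem 4.** *Every algebraic $c\in(0,1]$ is acyclically $h$-critical for some $h$. Thus $\bigcup_h\mathcal C_h$ is exactly the set of algebraic numbers in $(0,1]$.*

*Proof.* By the remark after Theorem 1, it suffices to find acyclic pairs with fixed $|J|$ whose values are below $c$ and tend to $c$.

For $c=1$, let two distinguished papers cite a third, and add $N$ papers that cite just the first two. The value is $N/(N+1)$.

For $c<1$, apply Lemma 6 to $\theta=(c/(1-c))^7$, obtaining matrices of order $m$. Take variables $z_0$, $z=(z_1,\dots,z_m)$, and $s_{ij},t_{ij}$ for $i,j\in[m]$. By Lemma 5, one system, independent of $\alpha$, expresses
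$$z_0>0,\qquad z_j\ge\frac{\alpha^3s_{ij}}{A_{ij}},\qquad t_{ij}\ge\alpha^3B_{ij}z_j,\qquad \sum_js_{ij}\ge\alpha\Bigl(z_0+\sum_jt_{ij}\Bigr)$$
for all $i,j$. Every $\alpha$-solution therefore satisfies
$$Az\ge\alpha^4z_0\mathbf 1+\alpha^7Bz.\tag{2}$$
Multiplying by $y^\top$ gives $(\theta-\alpha^7)\,y^\top Bz>0$. Hence $\alpha^7<\theta$, which means $d<c$.

Conversely, let $d\in(0,c)$ be rational. Then $Ax>\alpha^7Bx$. So (2) holds for some positive rational $z$ near $x$ and some small rational $z_0>0$. Put $s_{ij}=A_{ij}z_j/\alpha^3$ and $t_{ij}=\alpha^3B_{ij}z_j$. Extending and scaling this assignment gives an integer $\alpha$-solution.

By Lemma 4, the realization with all capacities equal to $N$ has value below $c$, and its value tends to $c$ as $N\to\infty$. The last assertion follows from Theorem 1. ∎

For a small example, take the rows $(\{x\},\{y,z\})$, $(\{y\},\{x\})$ and $(\{z\},\{x\})$. They have an integer $\alpha$-solution exactly when $2\alpha^2<1$. Hence $\sqrt2-1$ is acyclically $6$-critical, and Theorem 3 gives the example in the introduction.

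Theorems 1, 3 and 4 together answer our question.

**Corollary 1.** *Let $c\in(0,1]$, and let the threshold be part of the input.*

- *If $c$ is algebraic, there is $h$ such that CD-Mani-Del$^\infty$ with $|J|=h$ is NP-hard for thresholds in every neighborhood of $c$, even on acyclic citation digraphs.*
- *If $c$ is transcendental, then for every $h$ the problem with $|J|=h$ is polynomial-time solvable for thresholds in some neighborhood of $c$, on all citation digraphs.*

## 8. Manipulation at a Fixed Threshold

Theorem 1 implies that $w_h(d)$ is always finite, even when $d$ itself is critical. We now determine its growth in $h$ for rational $d$.

For $d=1$, no paper has role $\mathsf B$ or $\mathsf R$ for a member of $J$ once a witness is selected. By Lemma 1, it then suffices to keep one paper of role $\mathsf F$ for each member of $J$. Thus $w_h(1)=h$. Smaller thresholds behave very differently.

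**Theorem 5.** *For positive integers $p\le q$, we have $w_h(p/q)\le(41q\sqrt h)^h$. In particular, for each fixed rational threshold, CD-Mani-Del$^\infty$ is in XP with respect to $|J|$.*

*Proof.* Let $S$ be a $(p/q)$-witness with profile $(\beta,x)$. For each $v$ with $\beta_{v,\mathsf F}=0$, mark a paper of $S$ with role $\mathsf F$ for $v$. Let $x^\circ$ count the marked papers by type. Then $\|x^\circ\|_1\le h$, and $\varphi_v(\beta,x^\circ+y)$ is defined for all $y\ge0$.

Define $M\in\mathbb Z^{J\times\mathcal T}$ by letting $M_{vt}$ be $q-p$, $-q-p$, $-p$ or $0$ when $t_v$ is $\mathsf F$, $\mathsf B$, $\mathsf R$ or $\mathsf O$, respectively. The inequalities $\varphi_v(\beta,x^\circ+y)\ge p/q$ take the form $My\ge b$, where $b$ is integral and $\|b\|_\infty\le4qh$. Consider the pointed cone
$$\{(y,\sigma,\tau)\ge0:\ My-\sigma-\tau b=0\}.$$
Its dimension is at most $4^h+1$, and its constraint matrix has rank $h$. By Cramer's rule, each extreme ray has an integer generator with at most $h+1$ nonzero entries, each an $h\times h$ minor up to sign. By Hadamard's inequality, these entries are at most $\Delta=2h(2q\sqrt h)^h$.

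The cone contains an integer point $(x-x^\circ,\sigma,1)$. By Carathéodory's theorem, this point is a nonnegative combination $\sum\mu_ig_i$ of at most $4^h+1$ such generators. If the last coordinate of $g_i$ is positive, then $\mu_i\le1$. For every other $i$, subtract $\lfloor\mu_i\rfloor g_i$. We obtain an integer point $(y,\sigma',1)$ of the cone with $y\le x-x^\circ$ and
$$\|y\|_1\le(4^h+1)(h+1)\Delta\le(40q\sqrt h)^h.$$
By Lemma 1, a subset of $S$ with type counts $x^\circ+y$ is a witness. Its size is at most $h+(40q\sqrt h)^h\le(41q\sqrt h)^h$. ∎

For a matching lower bound, we can afford only one distinguished paper for almost every row of a system, whereas a realization uses two. We save the second ones by forcing all their replacements to survive with a single small subsystem.

**Theorem 6.** *For each fixed rational $d\in(0,1)$, we have $w_h(d)=h^{(1/2+o(1))h}$. The lower bound is attained by acyclic tight pairs.*

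*Proof.* The upper bound is Theorem 5. In the rest of the proof, $\alpha$ is a fixed rational number and implicit constants may depend on it.

**Claim 2.** *Let $g\ge2$. An equation between two nonzero linear forms with coefficients in $\{0,\dots,g\}$ can be expressed with $O(\log g)$ rows.*

*Proof.* For a fixed rational $\gamma>0$, Lemma 5 with $a/b=\gamma\alpha^{-3}$ expresses $z(X)\ge\gamma z(Y)$. Using it in both directions expresses $z(X)=\gamma z(Y)$ with $O(1)$ rows.

Write one form in binary as $\sum_{i=0}^k2^iz(X_i)$, where $X_k\ne\emptyset$ and $k\le\log_2g$. Introduce fresh variables satisfying
$$\ell_k=z(X_k),\qquad \ell_i'=2\ell_{i+1},\qquad\ell_i=\ell_i'+z(X_i)\qquad(0\le i<k).$$
Each equation takes $O(1)$ rows, and $\ell_0$ equals the form. A positive rational assignment gives positive rational values to these variables. Treat the other form likewise and equate the two results. ∎

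**A system with only large solutions.** By (T4), choose an invertible $g\times g$ zero-one matrix $A$ and a unit vector $e$ such that $A^{-1}e$ has an entry of absolute value $\chi_g$. Let $A'=[\,e\mid A\,]$, with columns numbered $0,\dots,g$. Its kernel is spanned by the rational vector $\xi=(-1,A^{-1}e)$.

Take a variable $z_j$ for each $j$ with $\xi_j\ne0$. Put $N=\{z_j:\xi_j<0\}$, and for $i\in[g]$ put
$$P_i=\{z_j:\xi_j>0,\ A'_{ij}=1\}\cup\{z_j:\xi_j<0,\ A'_{ij}=0\}.$$
Then $z(P_i)-z(N)=\sum_jA'_{ij}\operatorname{sign}(\xi_j)z_j$. Hence
$$z(P_i)=z(N)\text{ for all }i\quad\Longleftrightarrow\quad z_j=|\xi_j|\,z_0\text{ for all }j.\tag{3}$$
Since $z_0\in N$, taking $z_j=|\xi_j|$ shows that every $P_i$ is nonempty.

Add a variable $u$ and the $g$ *main rows* $(P_i,\{u\})$. By Claim 2 and the first step of its proof, $O(\log g)$ further rows express
$$z_0>0,\qquad z(N)=\alpha u,\qquad\sum_{i=1}^gz(P_i)=g\,z(N).$$
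In any solution, the main rows give $z(P_i)\ge z(N)$, and the last equation forces equality for every $i$. By (3), every integer solution has a coordinate of size at least $\chi_g$.

An integer solution exists: set $z_j=|\xi_j|$ and $u=z(N)/\alpha$, then extend and scale. We use one such solution as the capacities.

**A set of papers that must survive.** On a disjoint set of variables, express $\rho_0>0$ and $\rho=g\rho_0$ with $O(\log g)$ rows. As capacities, use an integer solution of this second system with $\rho$ as small as possible.

Now realize the union of the two systems. By Lemma 4 it has a witness, and every witness has at least $\chi_g$ papers. Moreover, $|Z_\rho|\ge g$, and the minimality of $\rho$ forces every witness to contain all of $Z_\rho$.

**Saving distinguished papers.** For each main row $i$, remove $r_i$ and redirect its incoming arcs to a paper of $Z_\rho$. Use different papers for different rows. The new pair has $g+O(\log g)$ distinguished papers. A topological ordering lists the sets $Z_x$ with $x\neq\rho$, the main papers $v_i$, the set $Z_\rho$, the remaining $v_i$, and the remaining $r_i$.

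For every selection, the distinguished papers of the other rows have the same indices as before. So every witness still contains $Z_\rho$. When $Z_\rho$ is kept, each main $v_i$ also has the same index as before, because its sole reference is cited exactly by $v_i$ and the kept papers of $Z_u$. Thus the witnesses are unchanged.

A minimal witness gives an acyclic tight pair of size at least $\chi_g$. Given a large $h$, choose $g=h-O(\log h)$ so that at most $h$ distinguished papers are used. Add further ones as in Section 4 to reach exactly $h$. By (T4), the size is at least $h^{(1/2-o(1))h}$. ∎

Lemma 3 converts these tight pairs into a bound on running time.

**Theorem 7.** *Fix a rational $d\in(0,1)$. Then CD-Mani-Del$^\infty$ can be solved in time $n^{h^{(1/2+o(1))h}}$. Even on acyclic citation digraphs, it has no algorithm with running time $f(h)\,n^{h^{\gamma h}}$, where $f$ is computable and $\gamma$ is constant,*

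- *with $\gamma<1/2$, assuming SPCH;*
- *with $\gamma<1/4$, assuming randomized ETH.*

*Proof.* The algorithm follows from Theorem 5. For the lower bounds, suppose an algorithm of the stated form exists, where we may take $\gamma>0$.

Given an instance $(G,\kappa)$ of Biclique, find the least $h\ge1$ for which some acyclic pair with $|J|=h$ is tight at $d$ and has size $s$ with $\alpha(s+1)\ge\kappa$. Such a pair exists by Theorem 6. Exhaustive search finds one in time depending only on $\kappa$, because Theorem 5 bounds the search for each $h$.

As $\kappa\to\infty$, Theorem 5 gives $h\to\infty$. The minimality of $h$ and Theorem 6, applied to $h-1$, give $\kappa\ge h^{(1/2-o(1))h}$. Therefore
$$(h+3)^{\gamma(h+3)}\le\kappa^{2\gamma+o(1)}.$$

Pad $(G,\kappa)$ to parameter $\lceil\alpha(s+1)\rceil$ and apply Lemma 3. The resulting acyclic instance has $h+3$ distinguished papers and $|V(G)|+f_0(\kappa)$ papers in total, for a computable $f_0$. So Biclique can be solved in time $f_1(\kappa)\,|V(G)|^{\kappa^{2\gamma+o(1)}}$ for a computable $f_1$. The exponent is $o(\kappa)$ if $\gamma<1/2$, and $o(\sqrt\kappa)$ if $\gamma<1/4$. This contradicts the respective bounds in Section 3.3. ∎

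## 9. Concluding Remarks

For a fixed number of distinguished papers, the NP-hardness of manipulation by unlimited deletions is confined, unless P = NP, to thresholds just below finitely many algebraic numbers. A committee that fixes its threshold in advance faces a polynomial-time manipulator. For every rational threshold below $1$, however, the worst-case degree of that polynomial grows superexponentially with the number of distinguished papers, under either hypothesis of Theorem 7.

Three questions remain.

- Theorem 3 uses three extra distinguished papers. For which $c\in\mathcal C_h$ does hardness already hold with $|J|=h$?
- Our proof of Theorem 1 gives a finite list of candidates for $\mathcal C_h$, but does not decide which of them occur. What are the sets $\mathcal C_h$ for small $h$, and how fast does $|\mathcal C_h|$ grow?
- The constructions in Theorem 6 allow reference lists whose length grows with $h$. How large is $w_h(d)$ when every paper has a bounded number of references?
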